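# Assortment Optimization Over Time under Markov Chain Choice and Power-Law Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm adds at most one product per period for $T$ periods and never removes any. We study this problem when customers follow a Markov chain choice model and period $t$ has weight $t^{-\beta}$, for a fixed rational $\beta\ge0$. Assuming $\mathrm P\ne\mathrm{NP}$, we show that a constant approximation ratio is achievable if and only if $\beta<1$ or $\beta\ge2$. For $1<\beta<2$ we give an algorithm with ratio $O((\log T)^{2-\beta})$. We prove that the exponent $2-\beta$ is optimal, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Under the same two assumptions, the known ratio $O(\log T)$ for arbitrary weights, which is the product framing problem, cannot be improved to $O((\log T)^{1-\epsilon})$.

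## 1 Introduction

A firm that enlarges its product line one item at a time, and cannot withdraw what it has launched, faces a conflict between early and late revenue. While the line is short, cheap items of broad appeal may earn the most. Once it is long, the same items draw customers away from expensive niche items. Davis, Topaloglu and Williamson [5] formalized this as assortment optimization over time. They showed that when all periods count equally, an exact algorithm for the static capacitated problem yields half of the optimal revenue over time. We ask whether time still costs only a constant factor when periods carry unequal weights, as they do under discounting. The weighted problem is also known as product framing or display optimization. There the weight of $t$ is the probability that a customer reads exactly the first $t$ entries of a list.

We work with the Markov chain choice model of Blanchet et al. [4], which contains the multinomial logit model and whose static problems are well understood. The unconstrained problem is solvable in polynomial time [4, 8]. Désir et al. [6] show that the capacitated problem is APX-hard and approximate it within a factor $2+\epsilon$. Udwani [14] obtains a constant ratio under a matroid constraint.

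For the weighted problem over time, Gallego et al. [9] lose only a factor $\pi^2/6$ relative to the capacitated problem, provided the weights form a distribution that is new better than used in expectation. Aouad and Segev [1] give an approximation scheme for arbitrary weights under the multinomial logit model. Asadpour et al. [2] obtain a $1-1/e$ fraction of the optimum for monotone submodular objectives, which covers equal prices. For the Markov chain model with arbitrary prices and weights, the best ratio we know of is $O(\log T)$, due to El Housni and Udwani [7]. They show that this is tight for their algorithm, but to our knowledge a constant ratio had not been ruled out.

Our results for weights $t^{-\beta}$ are in the table. Here (A) is the assumption $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, SSEH is the Small-Set Expansion Hypothesis [12], $c>0$ depends on $\beta$, and $\epsilon>0$ is arbitrary.

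| | Ratio achieved | Ruled out by $\mathrm P\ne\mathrm{NP}$ | By (A) | By (A) and SSEH |
|---|---|---|---|---|
| $0\le\beta<1$ | $O(1)$ | | | |
| $\beta=1$ | $O(\log\log T)$ | $O(1)$ | $(\log\log T)^c$ | |
| $1<\beta<2$ | $O((\log T)^{2-\beta})$ | $O(1)$ | $(\log T)^c$ | $(\log T)^{2-\beta-\epsilon}$ |
| $\beta\ge2$ | $O(1)$ | | | |

The new results are the lower bounds and the upper bounds for $1<\beta\le2$. The other upper bounds can be obtained by the arguments of [5, 9], and we do not improve the constants known for $\beta=0$. The lower bounds show that the distributional assumption in [9] cannot simply be dropped, and that the scheme of [1] has no Markov chain analogue, unless $\mathrm P=\mathrm{NP}$.

We define the problem in §2, give the algorithm in §3, and prove the lower bounds in §4.

## 2 Preliminaries

There is a set $I$ of items, and item $j$ has revenue $r_j\ge0$. A customer follows a Markov chain on $I$, given by an initial distribution and a substochastic transition matrix, that ends with probability one. When $S$ is offered she buys the first item of $S$ that she visits, if any. We write $P_j(S)$ for the probability that she buys $j$, and $R(S)=\sum_{j\in S}r_jP_j(S)$. The model is monotone in the sense of [5]: $P_j(S)\ge P_j(S')$ whenever $j\in S\subseteq S'$.

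A *schedule* is a sequence $S_1\subseteq\dots\subseteq S_T$ with $|S_t|\le t$. Given weights $\lambda_t\ge0$, not all zero, we want to maximize $\sum_t\lambda_tR(S_t)$, and we call the maximum $\mathrm{OPT}$. Every schedule that we construct adds at most one item per period, so our results also hold if this is required. An algorithm has *ratio* $\alpha\ge1$ if it runs in polynomial time and always earns at least $\mathrm{OPT}/\alpha$.

The horizon $T$ is given in unary. The exponent $\beta$ is a fixed rational, and hidden constants may depend on it. Irrational weights and revenues are rounded to within a factor of two, which affects only constant factors.

Let $S_t^*$ be a best assortment of at most $t$ items and let $\mathrm{OPT}_t=R(S_t^*)$, so that $\mathrm{OPT}\le\sum_t\lambda_t\mathrm{OPT}_t$. Let $\Lambda_t=\lambda_t+\dots+\lambda_T$. Let $h_j=P_j(\{j\})$ be the probability that the walk visits $j$; the algorithm ignores items with $h_j=0$. Let $g_{ij}$ be the probability that a walk started at $i$ visits $j$, with $g_{jj}=1$. These numbers are computed by solving linear systems.

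## 3 Algorithm

The algorithm looks for a schedule whose items rarely compete for a customer. It solves the linear program

$$
\begin{aligned}
\mathrm{LP}=\max_{x\ge0}\ &\sum_{j,t}r_jh_j\Lambda_tx_{jt}\\
\text{subject to }&\sum_jx_{jt}\le1\quad\forall t,\qquad \sum_{i,t}h_ig_{ij}x_{it}\le h_j\quad\forall j.
\end{aligned}
$$

Then each period $t$ independently draws at most one item $J_t$, with $\Pr[J_t=j]=x_{jt}/2$, and $S_t$ consists of the items drawn so far. Zhang et al. [15] use related independent sampling, with normalized purchase probabilities, in an online problem under this choice model.

The program is not a relaxation of our problem. We first compare the algorithm with LP, and then LP with OPT.

**Observation 3.1** *For every $S\subseteq I$,*
$$\sum_{i\in S}P_i(S)g_{ij}\le h_j\quad(j\in I),\qquad P_j(S)\ge h_j-\sum_{i\in S\setminus\{j\}}h_ig_{ij}\quad(j\in S).$$

The first sum is the probability that the walk reaches $S$ and visits $j$ then or later. The second inequality is a union bound over the items of $S$ that may precede $j$.

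**Lemma 3.2** *A schedule of revenue at least $\mathrm{LP}/4$ can be found deterministically in polynomial time.*

**Proof:** Let
$$Z=\sum_tr_{J_t}\Lambda_t\Big(h_{J_t}-\sum_{t'\ne t}h_{J_{t'}}g_{J_{t'}J_t}\Big),$$
where the sums run over periods that draw an item. If an item is drawn more than once, its terms are nonpositive. If $j$ is drawn only in period $t$, its term is at most $r_j\Lambda_tP_j(S_T)$ by Observation 3.1, and this is at most what $j$ earns. So the schedule earns at least $Z$.

Given $J_t=j$, the inner sum has expectation at most $h_j/2$. Hence $\mathbb E Z\ge\mathrm{LP}/4$. Each term of the expanded sum involves at most two draws, so we can fix the draws by conditional expectations. ∎

The next lemma is the single-assortment argument of [5, 9], applied to the linear program. Put
$$\bar\Lambda_t=\frac{\Lambda_1+\dots+\Lambda_t}{t}=\sum_{t'}\lambda_{t'}\min(t'/t,1).$$

**Lemma 3.3** $\mathrm{OPT}\le\sigma\cdot\mathrm{LP}$, *where* $\sigma=\sum_t\lambda_t/\bar\Lambda_t$.

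**Proof:** Fix $t$. Set $x_{jt'}=P_j(S_t^*)/(th_j)$ for $t'\le t$, and zero otherwise. This is feasible by Observation 3.1 and because $P_j(S^*_t)\le h_j$. Its value is $\bar\Lambda_t\mathrm{OPT}_t$. Thus $\mathrm{OPT}_t\le\mathrm{LP}/\bar\Lambda_t$ for every $t$. ∎

For $\beta>1$ we instead take a small fraction of an optimal assortment at every scale, and launch it correspondingly earlier. Let $m=\lfloor\log_2T\rfloor+1$. For $0\le k<m$, *block* $k$ consists of the periods in $[2^k,2^{k+1})$.

**Lemma 3.4** *If $\lambda_t=t^{-\beta}$ with $\beta>1$, then $\mathrm{OPT}=O(m^{\max(2-\beta,0)})\cdot\mathrm{LP}$.*

**Proof:** Splitting an assortment into two halves shows that $\mathrm{OPT}_t\le2\,\mathrm{OPT}_{2^k}$ in block $k$. Therefore
$$\mathrm{OPT}\le2\sum_k2^{k(1-\beta)}\mathrm{OPT}_{2^k}.$$

Let $z_k=(1/m+2^{-k/2})/16$ and $w_k=2^kz_k$. Then $\sum_kz_k\le1$, $w_k\ge1/16$, and $w_0+\dots+w_k\le4w_k\le T/2$.

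Let batch $k$ contain $z_kP_j(S^*_{2^k})/h_j$ units of each item $j$, which is at most $w_k$ units in all. Fill periods $1,2,\dots$ with one unit each, taking the batches in order. The resulting $x$ is feasible by Observation 3.1, since $\sum_kz_k\le1$.

Batch $k$ is placed by period $c_k=\lceil4w_k\rceil\le20w_k$. Since $2c_k-1\le T$, we have $\Lambda_{c_k}\ge c_k(2c_k)^{-\beta}=\Omega(w_k^{1-\beta})$. Hence
$$\mathrm{LP}\ge\sum_kz_k\Lambda_{c_k}\mathrm{OPT}_{2^k}=\Omega\Big(\sum_kz_k^{2-\beta}2^{k(1-\beta)}\mathrm{OPT}_{2^k}\Big).$$
The lemma follows because $1/(16m)\le z_k\le1$. ∎

**Theorem 3.5** *Under Markov chain choice, the algorithm has ratio $O(\log T)$ for arbitrary weights. For $\lambda_t=t^{-\beta}$ its ratio is $O(1)$ if $0\le\beta<1$ or $\beta\ge2$, $O(\log\log T)$ if $\beta=1$, and $O((\log T)^{2-\beta})$ if $1<\beta<2$.*

**Proof:** Lemmas 3.2 and 3.4 cover $\beta>1$. In the other cases we bound $\sigma$.

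In block $k$ we always have $\bar\Lambda_t\ge\Lambda_{2^k}/2$, so $\sigma\le2m$. If $\beta<1$, then $\bar\Lambda_t\ge\frac12\Lambda_{\lceil T/2\rceil}=\Omega(T^{1-\beta})$, so $\sigma=O(1)$. If $\beta=1$, then block $k$ has weight at most 1, and in it $\bar\Lambda_t=1+\sum_{t'>t}1/t'=\Omega(m-k)$. So $\sigma=O(\log m)$. ∎

## 4 Hardness

Fix $1\le\beta<2$, and put $p=2-\beta$ and $q=1/p$. We first encode a static problem on Markov chains as a problem over time. We then create gaps for the static problem, from independent set and from small-set expansion.

A *labelled chain* is a finite Markov chain that ends with probability one and visits each state with positive probability. Each state $j$ has a *mass* $a_j>0$ and a *label* $\tau(j)\in\{1,\dots,M\}$. Given numbers $x_j\in[0,1]$, we *mark* each visit to $j$ independently with probability $x_j$. We define:

- $b(x)$, the probability that some visit is marked;
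- $e_j(x)$, the probability that a visit to $j$ is followed by no marked visit to a state of label at most $\tau(j)$;
- $F_k(x)=\sum_{\tau(j)=k}a_jx_je_j(x)^q$, and $F(x)=\sum_kF_k(x)$.

The *escape probability* $e_j(x)$ is nonincreasing in $x$ and depends only on coordinates of label at most $\tau(j)$. We identify sets of states with their indicator vectors.

The chain *meets targets* $y_1,\dots,y_M\ge0$ if there is a set $X$ with the following property. Whenever $y_k>0$, the states of $X$ with label $k$ have total mass $\omega_k$ and all satisfy $e_j(X)\ge\eta_k$, for some numbers with $\omega_k\eta_k^q\ge y_k$.

**Lemma 4.1** *Take a labelled chain with $N$ states and $M$ labels, targets with sum $Y>0$, and a number $s>0$. Let $D\ge2$ be an integer that is at least $M$, the total mass, $1/s$, and $1/y_k$ for each $y_k>0$. We can build a Markov chain instance with weights $t^{-\beta}$, in time polynomial in its horizon $T$ and the size of these data, such that:*

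*(i) if the chain meets the targets, then $\mathrm{OPT}=\Omega(Y)$;*

*(ii) if $F(x)\le s$ for all $x$, then $\mathrm{OPT}=O(Y^{1-p}s^p\log D)$.*

*The horizon satisfies $\log(T/N)=O(M\log D)$ if $\beta>1$, and $\log\log(T/N)=O(M\log D)$ if $\beta=1$.*

**Proof:** Let $Q$ be the transition matrix and $\nu_j$ the expected number of visits to $j$. The walk read backwards is again a Markov chain. It starts at $j$ with probability $\nu_j(1-\sum_iQ_{ji})$ and moves from $j$ to $i$ with probability $\nu_iQ_{ij}/\nu_j$. Customers follow this reversed chain.

For parameters $m_k$ and $\mu_k$ chosen below, we replace each state $j$ of label $k$ by $\lceil a_jm_k\rceil$ items, each of revenue $\mu_ka_j/\nu_j$. Every visit to $j$ goes to one of these copies, uniformly and independently.

Suppose that a fraction $x_j$ of the copies of each $j$ is offered in period $t$. A customer then buys at the last marked visit of the original walk. The probability that this is a visit to $j$ is $\nu_jx_j$ times the probability that no mark follows. So label $k$ earns at most $\mu_k\rho_k(x)$, where
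$$\rho_k(x)=\sum_{\tau(j)=k}a_jx_je_j(x),$$
with equality if no larger label is offered. At most $t$ items are offered, so $\sum_{\tau(j)=k}a_jx_j\le t/m_k$. Using Hölder's inequality for the last bound, we get
$$\rho_k(x)\le t/m_k,\qquad\rho_k(x)\le D,\qquad\rho_k(x)\le F_k(x)^p(t/m_k)^{1-p}.\tag{1}$$

We will also choose $T_0<\dots<T_M=T$, and call $(T_{k-1},T_k]$ *window* $k$. For a schedule with fractions $x(t)$, let $f_k$ be the maximum of $F_k(x(t))$ over window $k$, attained at $t_k$. Let $\bar x$ agree with $x(t_k)$ on label $k$, for every $k$. Items are never removed, so $\bar x\le x(t_k)$ on labels below $k$. Hence $F_k(\bar x)\ge f_k$, and in case (ii)
$$\sum_kf_k\le s.\tag{2}$$

*The case $\beta>1$.* Let $K=D^{\lceil3/\min(p,1-p)\rceil}$, and set
$$T_k=NK^{2k},\qquad m_k=NK^{2k-1},\qquad\mu_k=(y_km_k)^{1-p}.$$

For (ii), apply the three bounds in (1) before, after and during window $k$, respectively. Summing against $t^{-\beta}=t^{p-2}$ shows that label $k$ earns in total at most
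$$y_k^{1-p}\Big(\frac{K^{-p}}p+\frac{DK^{p-1}}{1-p}+2f_k^p\ln K\Big).$$
Over all labels, the first two terms contribute $O(Y^{1-p}/D)=O(Y^{1-p}s^p)$. By Hölder's inequality and (2), the third contributes at most $2Y^{1-p}s^p\ln K$.

For (i), consider each $k$ with $y_k>0$. Starting in period $T_{k-1}+1$, launch all copies of the states of $X$ with label $k$, one per period. There are at most $\omega_km_k+N$ of them. From $1/D\le\omega_k\le D$ we get $N\le T_{k-1}\le\omega_km_k$ and $6\omega_km_k\le T_k$.

So in every period of $[3\omega_km_k,6\omega_km_k]$ all these copies are offered and no larger label is. There are at least $2\omega_km_k$ such periods, and label $k$ earns at least
$$2\omega_km_k\,(6\omega_km_k)^{p-2}\mu_k\omega_k\eta_k\ \ge\ \tfrac1{18}\,y_k^{1-p}(\omega_k\eta_k^q)^p\ \ge\ y_k/18 .$$

*The case $\beta=1$.* Let $K=D^3$ and $\ell_k=K^{M-k+1}$, and set
$$T_0=N,\qquad T_k=2^{\ell_k}T_{k-1},\qquad m_k=T_{k-1},\qquad\mu_k=1/\ell_k.$$
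By (1), label $k$ earns at most $1/K$ before its window, $2D/K$ after it, and $f_k$ during it. In case (ii) the total is at most $s+3/D\le4s$.

For (i), use the same schedule as before. Label $k$ is complete by period $2DT_{k-1}$, so it earns at least $\mu_k\omega_k\eta_k\ln(2^{\ell_k}/(2D))\ge y_k/2$.

In both cases there are $O(T)$ items, and the horizon is as stated. ∎

We amplify gaps by a substitution modelled on the lexicographic graph product used for independent set [10]. For labelled chains $G$ and $H$, the chain $G[H]$ has one copy of $H$ for each state $i$ of $G$. Whenever $G$ visits $i$, we run that copy to its end and then continue in $G$. State $(i,j)$ has mass $a_ia_j$ and label $(\tau(i),\tau(j))$, ordered lexicographically. We write $x^i$ for the restriction of $x$ to copy $i$.

Let $G^0$ be a single state of mass 1, visited once, and let $G^d=G[G^{d-1}]$. On $G^0$ we have $F=b$.

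**Observation 4.2** *For sets $X$ and $X'$ of states of $G$ and $H$, we have $e_{(i,j)}(X\times X')\ge e_i(X)\,e_j(X')$.*

Indeed, it suffices to escape in the current run of $H$ and, independently, in the rest of the walk of $G$.

Our first reduction is from independent set. There are constants $0<\alpha_0<\alpha_1$ such that, for $n$-vertex graphs of maximum degree three, it is NP-hard to distinguish independence number at least $\alpha_1n$ (Yes) from at most $\alpha_0n$ (No) [3].

**Theorem 4.3** *Let $\lambda_t=t^{-\beta}$ with $1\le\beta<2$. Under Markov chain choice, no algorithm has constant ratio unless $\mathrm P=\mathrm{NP}$. Under (A), there is $c>0$ such that no algorithm has ratio $O((\log T)^c)$ if $\beta>1$, or $O((\log\log T)^c)$ if $\beta=1$.*

**Proof:** Take a proper coloring $\chi$ of the graph with colors $1,\dots,4$. For each vertex $v$, and each edge $uv$ with $\chi(u)<\chi(v)$, create the following states.

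| State | Label | Mass | Next state |
|---|---|---|---|
| $(uv)^+$ | $3\chi(v)-1$ | $2^{q+1}$ | $(uv)^-$ |
| $(uv)^-$ | $3\chi(u)-1$ | $2$ | $u$ or $v$, equally likely |
| $v$ | $3\chi(v)-2$ | $1$ | $v'$ |
| $v'$ | $3\chi(v)$ | $3\cdot2^{q+1}$ | the walk ends |

The initial state is uniform. No walk repeats a label, and hence none repeats a state. If $X$ contains each $j$ independently with probability $x_j$, Jensen's inequality therefore gives $F(x)\le\mathbb EF(X)$. So $F$ is maximized by a set $X$.

The states $v$ and $v'$ always have escape probability 1. A state $u'$ affects only the at most three states $(uv)^+$, whose total mass is at most its own. We may therefore assume that $X$ contains all primed states. Then:

- if chosen, $(uv)^-$ contributes 2 when $u\notin X$, and $2^{1-q}\le1$ otherwise;
- if chosen, $(uv)^+$ contributes 2 when neither $(uv)^-$ nor $v$ is in $X$, and 0 otherwise.

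Thus the best contribution of an edge is 2, unless both endpoints are in $X$, in which case it is at most 1. It follows that $\max F$ equals $F_0=3\cdot2^{q+1}n+2|E|$ plus the independence number. It is attained by a set whose members have escape probability 1 or $1/2$.

There are at most $5n$ states. Divide all masses by $15\cdot2^{q+1}n$. Then the total mass is at most 1, and $F(x)\le b(x)$ because the initial state is uniform. Let $s_0\ge1/5$ be the rescaled value of $F_0+\alpha_0n$. For a rational constant $\kappa>0$, we have $\max F\le s_0$ in the No case and $\max F\ge s_0+3\kappa$ in the Yes case.

Let $G$ run $L$ copies of this chain in succession, with larger labels in later copies and with masses divided by $L$. It has $M_0=12L$ labels. Its $F$ is the average of the values of the copies, so $b\ge1-\exp(-LF)$. The function $z/(1-\exp(-Lz))$ is increasing. Hence, for a large constant $L$, the No case gives
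$$F\le s_1b\quad\text{on }G,\qquad\text{where }s_1=s_0+\kappa .$$

This inequality is multiplicative. Suppose $F\le s'b$ on $H$. Given $x$ on $G[H]$, put $u_i=b^H(x^i)$. No walk of $G$ repeats a label, so $e_{(i,j)}(x)=e_j^H(x^i)\,e_i^G(u)$. Therefore
$$F(x)=\sum_ia_iF^H(x^i)\,e^G_i(u)^q\le s'F^G(u)\le s's_1b^G(u)=s's_1b(x).$$
So $F\le s_1^d$ on $G^d$ in the No case.

In the Yes case, let $X$ consist of the optimal set above in every copy. Round each $F_k(X)$ down to a multiple $y_k$ of $\kappa/M_0$. The sum $Y_1$ of these numbers lies in $[s_1+\kappa,1]$.

By Observation 4.2, each state of $X^d$ has escape probability at least the product of those of its coordinates. This product takes at most $d+1$ values. Within each label, group the states by this value and keep the group whose mass times the $q$th power of the value is largest. Deleting the other states cannot lower escape probabilities. Hence $G^d$ meets the targets $y_{k_1}\cdots y_{k_d}/(d+1)$, whose sum is $Y_1^d/(d+1)$.

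We do not know $y$, but there are only constantly many candidates with sum in $[s_1+\kappa,1]$. Apply Lemma 4.1 to each, with $s=s_1^d$ and $D=2^{O(d)}$. In the No case, (ii) holds for every candidate. In the Yes case, (i) holds for some candidate. Since $Y_1/s_1\ge1+\kappa$, the two bounds differ by a factor
$$\Omega\big((1+\kappa)^{pd}/d^2\big),$$
and an algorithm with a smaller ratio distinguishes the cases.

For constant $d$ the reduction is polynomial, which proves the first claim. For $\beta>1$, take the largest $d$ with $dM_0^d\le\log n$. Then $\log T=O(\log n\log\log n)$ and the gap is $(\log n)^{\Omega(1)}$. For $\beta=1$, take the largest $d$ for which $dM_0^d$ is at most a sufficiently small constant times $\log\log n$. The same bound on $\log T$ holds, and the gap is $(\log\log n)^{\Omega(1)}$. ∎

To reach the exponent $2-\beta$, we need $L$ labels to produce a gap of order $L$. Assume now that $\beta>1$, so that $q>1$.

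For a weighted undirected graph without isolated vertices, let $A$ be the random walk operator and $\mathrm{vol}$ its stationary distribution. Expectations, inner products and norms are taken with respect to $\mathrm{vol}$. The expansion of a set $U$ is $1-\langle1_U,A1_U\rangle/\mathrm{vol}(U)$. SSEH [12] asserts that for every $\eta>0$ there is $\delta>0$ such that it is NP-hard to tell whether some set of volume $\delta$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

We use the following consequence, due to Raghavendra, Steurer and Tulsiani [13, Theorem 3.5]. Under SSEH, for all sufficiently small $\zeta>0$, every integer $1/\delta$ and every $\gamma>0$, it is NP-hard to distinguish these cases:

- **Yes:** some set $X$ has $\mathrm{vol}(X)=\delta$ and expansion at most $2\zeta$.
- **No:** every set $U$ has $\langle1_U,A1_U\rangle\le\mathrm{vol}(U)^{1+\zeta/4}+\gamma$.

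Their No case is stated with the Gaussian noise stability at correlation $\rho=1-\zeta/2$. We have substituted its standard upper bound $\mathrm{vol}(U)^{2/(1+\rho)}$ [11].

Given an integer $L\ge2$, choose constants in this order:

1. a small $\zeta\le1/(2L)$, together with $J=2L^{1/(q-1)}$ and $\xi=L^{-8}/3$;
2. $\delta\le1/2$ so small that $(2z/\xi)^{1+\zeta/4}\le\xi z$ for $0\le z\le L^2J\delta$;
3. $\theta\in(0,1)$ with $(L/\delta)^\theta\le2$;
4. $z_0=L^{-3/\theta}$ and $\gamma=\xi z_0$.

A *round* is a stationary random walk $v_1,\dots,v_L$ on the graph. The new chain $G$ has states $(v,\ell)$ for $1\le\ell\le L$, with label $\ell$ and mass $\mathrm{vol}(v)/\delta$. It begins with a round, visiting $(v_1,1),\dots,(v_L,L)$. After each round it ends with probability $\delta$, and otherwise starts an independent round. If an event has probability $B$ in each round, the probability that it occurs in no round after the current one is
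$$\varphi(B)=\frac{\delta}{\delta+(1-\delta)B}.$$

In the Yes case, all $L$ labels can place their marks in the same few rounds. The next lemma shows that in the No case marks cannot cluster in this way.

**Lemma 4.4** *In the No case, let $u_1,\dots,u_L$ map vertices to $[0,1]$, and let $B=1-\mathbb E\prod_\ell(1-u_\ell(v_\ell))$. Then $\sum_\ell\mathbb Eu_\ell^{1-\theta}\le LB^{1-\theta}$. If $B\le J\delta$, this sum is at most $8B^{1-\theta}$.*

**Proof:** The first bound follows from $\mathbb Eu_\ell\le B$ and concavity. For the second, write $u_\ell=u'_\ell+u''_\ell$, where $u'_\ell$ keeps the values that are at most $1/L$ and $u''_\ell$ keeps the others.

Since $\sum_\ell u'_\ell(v_\ell)\le1$, we have $B\ge\frac12\sum_\ell\mathbb Eu'_\ell$. By concavity,
$$\sum_\ell\mathbb E(u'_\ell)^{1-\theta}\le L^\theta(2B)^{1-\theta}\le4B^{1-\theta}.$$
Also $(u''_\ell)^{1-\theta}\le L^\theta u''_\ell\le2u''_\ell$. So it remains to prove $\sum_\ell\mathbb Eu''_\ell\le2B^{1-\theta}$.

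Let $U$ be the union of the supports of the $u''_\ell$, and let $z=\mathrm{vol}(U)$. Markov's inequality gives $z\le L^2B\le L^2J\delta$. If $z<z_0$, then
$$\sum_\ell\mathbb Eu''_\ell\le Lz\le Lz_0^\theta(L^2B)^{1-\theta}\le B^{1-\theta}.$$

If $z\ge z_0$, let $U'=U\cup\{v:A1_U(v)>\xi\}$, which has volume at most $2z/\xi$. Then
$$\|A1_U\|^2\le\xi z+\langle1_{U'},A1_{U'}\rangle\le\xi z+(2z/\xi)^{1+\zeta/4}+\gamma\le L^{-8}z.$$
The operator $A$ is a contraction, so for $\ell<\ell'$,
$$\Pr[v_\ell,v_{\ell'}\in U]=\langle1_U,A^{\ell'-\ell}1_U\rangle\le\|1_U\|\,\|A1_U\|\le L^{-4}z.$$
Inclusion–exclusion now gives $\sum_\ell\mathbb Eu''_\ell\le B+L^{-2}z\le2B$. ∎

**Lemma 4.5** *There is a constant $C$, depending on $q$ but not on $L$, such that in the No case $F\le C^db^{1-\theta}$ on $G^d$ for every $d$.*

**Proof:** The claim holds for $d=0$. Suppose that $F\le sb^{1-\theta}$ on $H=G^{d-1}$, and fix $x$ on $G[H]$.

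For a label $k=(\ell,i)$, let $x_{\le k}$ be $x$ with all larger labels set to zero. Let $B_k$ be the probability that a round of $G$ contains a mark under $x_{\le k}$, and put $z_k=B_k/\delta$.

After a visit to a state of label $k$, the later copies of $H$ in the same round have larger labels. The escape probability of that state is therefore its escape probability in $H$ times $\varphi(B_k)$. Thus
$$F(x)=\sum_k\Delta_k\,\varphi(B_k)^q,\qquad\text{where }\Delta_{(\ell,i)}=\frac1\delta\,\mathbb E_vF^H_i(x^{v,\ell}).$$

Fix $k$ and let $u_\ell(v)=b^H(x_{\le k}^{v,\ell})$ for every $\ell$. The number $B$ in Lemma 4.4 is then $B_k$. By the induction hypothesis,
$$\sum_{k'\le k}\Delta_{k'}=\frac1\delta\sum_\ell\mathbb E_vF^H(x^{v,\ell}_{\le k})\le\frac s\delta\sum_\ell\mathbb Eu_\ell^{1-\theta}.$$
Lemma 4.4 and $\delta^{-\theta}\le2$ give
$$\sum_{k'\le k}\Delta_{k'}\le\begin{cases}16\,s\,z_k^{1-\theta}&\text{if }z_k\le J,\\ 2L\,s\,z_k^{1-\theta}&\text{always.}\end{cases}\tag{3}$$

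Group the labels by the integer $r\ge0$ for which $2^r\le1+z_k<2^{r+1}$. In group $r$ we have $\varphi(B_k)\le2^{1-r}$. Applying (3) to the last label of each group,
$$F(x)\le2^qs\Big(32\sum_{r\ge0}2^{-r(q-1)}+4L\sum_{2^r>J/2}2^{-r(q-1)}\Big)\le C_1s,$$
where $C_1=36\cdot2^q/(1-2^{1-q})$. Here we used $(J/2)^{q-1}=L$.

Let $z$ be the value of $z_k$ at the largest label. If $z\le1$, then (3) gives $F(x)\le16sz^{1-\theta}$. So in all cases $F(x)\le C_1s\min(z,1)^{1-\theta}$. Finally,
$$b(x)=\frac z{1+(1-\delta)z}\ge\frac{\min(z,1)}2,$$
and the induction goes through with $C=2C_1$. ∎

**Theorem 4.6** *Assume SSEH and (A), and let $1<\beta<2$ and $\epsilon>0$. Under Markov chain choice with $\lambda_t=t^{-\beta}$, no algorithm has ratio $O((\log T)^{2-\beta-\epsilon})$. Consequently, no algorithm has ratio $O((\log T)^{1-\epsilon})$ for arbitrary weights, even decreasing ones.*

**Proof:** In the Yes case, choose all states $(v,\ell)$ with $v\in X$. They have mass 1 in each label. A round meets $X$ with probability at most $\delta+2\zeta\delta L\le2\delta$, so each chosen state has escape probability at least $\varphi(2\delta)\ge1/3$. By Observation 4.2, $G^d$ meets the target $3^{-qd}$ in each of its $L^d$ labels.

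In the No case, $F\le C^d$ on $G^d$ by Lemma 4.5.

The total mass of $G^d$ is $(L/\delta)^d$, so Lemma 4.1 applies with $Y=(L/3^q)^d$, $s=C^d$ and $D=2^{O(d)}$. Let $d=\lfloor\log_L\log n\rfloor$, where $n$ is the encoding length of the graph. Then $\log T=O(\log n\log\log n)$, so the reduction takes time $n^{O(\log\log n)}$. The optima in the two cases differ by a factor
$$\Omega\Big(\frac1d\Big(\frac L{3^qC}\Big)^{pd}\Big)=\Omega\Big(\frac{(\log n)^{p\,(1-\log_L(3^qC))}}{\log\log n}\Big),$$
where the hidden constants may depend on $L$.

Since $C$ does not depend on $L$, we can choose $L$ with $\log_L(3^qC)<\epsilon/2$. The gap then exceeds $(\log T)^{p-\epsilon}$ by an unbounded factor, which proves the first claim. The second follows by taking $\beta$ close to 1. ∎

We close with a remark on the role of discounting. In these instances it serves to keep each label from being useful outside its own window. Release dates, before which an item may not be launched, can do the same for the undiscounted objective of [5].

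**Corollary 4.7** *Under Markov chain choice with $\lambda_t=1$ and release dates, no algorithm has constant ratio unless $\mathrm P=\mathrm{NP}$.*

**Proof:** Repeat the construction of Lemma 4.1 with $p=q=1$, one item per state, $K=D^3$ and $T_0=0$. Give window $k$ length $\ell_k=NK^{M-k+1}$, release label $k$ at its start, and set $\mu_k=1/\ell_k$.

Label $k$ earns nothing before its window, at most $f_k$ during it, and at most $2D/K$ after it. This gives (ii). Its items can be launched in $N\le\ell_k/2$ periods, which gives (i). The proof of Theorem 4.3 now applies. ∎

We have not determined the best exponent of $\log\log T$ at $\beta=1$, and Theorem 4.6 remains conditional on SSEH.

## References

[1] A. Aouad and D. Segev. Display optimization for vertically differentiated locations under multinomial logit preferences. *Management Science*, 67(6):3519–3550, 2021.

[2] A. Asadpour, R. Niazadeh, A. Saberi, and A. Shameli. Sequential submodular maximization and applications to ranking an assortment of products. *Operations Research*, 2023. arXiv:2002.09458.

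[3] P. Berman and M. Karpinski. On some tighter inapproximability results. In *Proceedings of ICALP*, 1999.

[4] J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 64(4):886–905, 2016.

[5] J. M. Davis, H. Topaloglu, and D. P. Williamson. Assortment optimization over time. *Operations Research Letters*, 43(6):608–611, 2015.

[6] A. Désir, V. Goyal, D. Segev, and C. Ye. Constrained assortment optimization under the Markov chain–based choice model. *Management Science*, 66(2):698–721, 2020.

[7] O. El Housni and R. Udwani. When location shapes choice: Placement optimization of substitutable products. arXiv:2310.08568.

[8] J. B. Feldman and H. Topaloglu. Revenue management under the Markov chain choice model. *Operations Research*, 65(5):1322–1342, 2017.

[9] G. Gallego, A. Li, V.-A. Truong, and X. Wang. Approximation algorithms for product framing and pricing. *Operations Research*, 68(1):134–160, 2020.

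[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *Proceedings of STOC*, 2010.

[13] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *Proceedings of CCC*, 2012. Theorem numbering follows arXiv:1011.2586.

[14] R. Udwani. Submodular order functions and assortment optimization. *Management Science*, 2025.

[15] H. Zhang, Y. Li, and W. T. Huh. Multi-capacity online assortment optimization with consecutive stays under Markov chain choice. arXiv:2610.27661, 2026.
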